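# Optimal Text Chunking based on a Lossless Compression of Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Text chunkers are evaluated on whole chunks but usually trained on word tags. The known convex methods that are consistent at the chunk level score every candidate chunk, which takes about $Tm^2/2$ scores for $m$ words and $T$ chunk types. We show that $O(m\log 2T)$ scores suffice. We construct a convex loss of this size whose minimizer determines the exact probability of every chunk above a fixed threshold, under arbitrary dependence between chunks. The loss can be evaluated and decoded in time linear in $m$. If the best achievable F-measure is at least four times the threshold, the excess loss controls the gap to that optimum, with constants independent of $m$ and $T$. We also prove a compression theorem for arbitrary set-valued outputs, which gives $O(k\log(eN/k))$ scores for predicting at most $k$ labels out of $N$. Only the observed sets need to be sparse, not their conditional expectation. Lower bounds show that the dependence on $m$ and $k$ is optimal, and that the logarithms are necessary for well conditioned losses.

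## 1. Introduction

Many language processing tasks ask for a small set of objects chosen from a large set of candidates. A chunker selects phrases, a parser selects brackets, and a document classifier selects topics. These systems are judged by the precision and recall of the selected objects, and their cost depends heavily on how many classifier scores they compute.

The usual way to keep this cost low in chunking is to predict one tag per word. Zhang, Damerau and Johnson (2002) built an influential system of this kind. They trained regularized Winnow with a truncated quadratic loss, and proved that this loss estimates conditional tag probabilities. They also made two explicit compromises. They optimized word errors because chunk errors were harder to model, and they approximated inference so that the number of classifier evaluations would be only the number of words times the number of tags. This paper asks whether the chunk-level objective can be optimized exactly within that budget.

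Existing results do not answer the question. Corro (2023) showed that token-separable losses are inconsistent for finding the most probable tag sequence. Consistency for the F-measure can be obtained by estimating the probability of every candidate (Koyejo et al., 2015; Kotłowski and Dembczyński, 2017), but this takes quadratically many scores. The general upper bound of Ramaswamy and Agarwal (2016) on the dimension of a consistent convex loss gives the same number. For the F-measure averaged over instances, which is a different criterion from the corpus-level one studied here, large dimension is known to be unavoidable (M. Zhang, 2026).

Two lines of work come closest to ours. Hsu et al. (2009) regress on a random projection of the label vector and decode by compressed sensing. Their guarantee contains an error term unless the *conditional mean* of the label vector is sparse, and ambiguous data have dense means even when every observed output is sparse. Ramaswamy, Tewari and Agarwal (2018) obtain exact consistency with logarithmically many scores for deciding whether a single class has probability above a threshold of at least $1/2$. The F-measure requires a threshold below $1/2$. Candidates above such a threshold may overlap, so their actual probabilities are needed as well.

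We show that compression can be exact. We start from a loss with one score per candidate, consisting of the truncated quadratic loss and an $\ell_1$ penalty on the scores. We then construct a convex loss in far fewer variables, together with an encoder and a decoder, such that neither map increases the loss on any example. Every excess risk bound for the large loss therefore passes to the small one unchanged. To our knowledge, this gives the first convex loss of subquadratic dimension that is consistent for the chunk-level F-measure without a limit on chunk length.

Section 2 defines the task, and Section 3 reduces it to probability estimation. Section 4 states the compression theorems. Section 5 assembles a chunking system, and Section 6 gives lower bounds and a comparison with other methods. Section 7 concludes. The main proofs are in the appendices.

## 2. Text Chunking and the F-measure

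A chunk in a sentence of $m$ words is an interval of words together with one of $T$ types. There are $N=Tm(m+1)/2$ candidates. A chunking is a set of candidates with disjoint intervals.

More generally, let $S$ be a set of $N$ *parts*, and let $\mathcal Y$ be a family of subsets of $S$, the valid outputs. We assume that $\mathcal Y$ contains every singleton and is closed under taking subsets. Other examples are sets of at most $k$ labels, partial dependency trees, and sets of non-crossing brackets with one label per bracket.

Let $x$ be a random sentence whose length has finite mean, and let $Y$ be its correct output. Both $S$ and $\mathcal Y$ may depend on the length of $x$. The F-measure of a predictor $h$ is

$$F(h)=\frac{2E|h(x)\cap Y|}{E|h(x)|+\mu},\qquad \mu=E|Y|>0 .$$

This is the population version of the CoNLL-2000 score. We denote by $F^*$ its supremum over all predictors with valid outputs.

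Tag probabilities do not determine chunk probabilities. Consider three words that are divided into noun phrases. Under one distribution, both internal boundaries are present with probability 0.4, and otherwise neither is. Under another, each boundary is present with probability 0.4, but they never occur together. Every word has the same tag probabilities in the two cases. However, the three words form one chunk with probability 0.6 in the first case and 0.2 in the second.

## 3. Text Chunking as a Probability Estimation Problem

Fix $x$, and let $p_s=P(s\in Y\mid x)$. For $0<\tau<1$, define the gain of an output $Z\in\mathcal Y$ by

$$g_\tau(Z)=\sum_{s\in Z}(p_s-\tau). \tag{1}$$

Maximizing $g_{1/2}$ minimizes the expected number of false and missed chunks. Maximizing $g_{F^*/2}$ for every sentence maximizes the F-measure. This fact is well known (Lipton et al., 2014; Parambath et al., 2014), and we rederive it in Appendix C.

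A learning method computes a vector of scores $u=u(x)$, is trained with a loss $L(u,Y)\ge0$, and maps $u$ to an output in $\mathcal Y$. We call it *calibrated at* $\tau$ if the following holds for every distribution of $Y$: whenever $E\,L(u_n,Y)$ tends to its infimum, the output at $u_n$ maximizes (1) for all large $n$.

Only parts with $p_s\ge\tau$ matter in (1), so small probabilities need not be estimated. Fix $0<\theta<1$. For $a\in\mathbb R^S$, let

$$\ell(a,Y)=\theta\|a\|_1+\sum_{s\in Y}f(a_s),\qquad
f(t)=\begin{cases}\frac12-t & t<0,\\ \frac12(1-t)^2 & 0\le t\le1,\\ 0 & t>1.\end{cases} \tag{2}$$

Up to an affine change of variable and a constant factor, $f$ is the loss of Zhang, Damerau and Johnson (2002). It is convex, nonincreasing and 1-Lipschitz. The expectation of (2) is minimized by $a_s=1-\theta/\max(p_s,\theta)$. For $a\ge0$ we therefore define the estimate

$$\hat p_s=\frac{\theta}{\max(1-a_s,\theta)}\in[\theta,1]. \tag{3}$$

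The minimizer is sparse even when $p$ is dense. Its support is unknown, however, and the set of sparse vectors is not convex. The next section removes this obstacle.

## 4. Lossless Compression of a Convex Loss

A *lossless compression with $D$ scores* consists of a $D\times N$ matrix $A$, a decoder $\psi:\mathbb R^D\to[0,\infty)^S$, and finite convex functions $L(\cdot,Y)$ on $\mathbb R^D$, such that

$$L(Aa,Y)\le\ell(a,Y)\qquad\text{and}\qquad \ell(\psi(u),Y)\le L(u,Y) \tag{4}$$

for all $a\ge0$, $u\in\mathbb R^D$ and $Y\in\mathcal Y$. The decoder does not see $Y$. This notion is related to the embeddings of discrete losses studied by Finocchiaro et al. (2019).

Our first result applies to every output family. Choose weights $w_s\ge1$, and let

$$B=\sum_{s\in S}e^{-w_s}+\max_{Y\in\mathcal Y}\sum_{s\in Y}w_s. \tag{5}$$

One can regard $B$ as the length of a description of $Y$ in which naming the part $s$ costs $w_s$.

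**Theorem 1** *For every $\mathcal Y$ and every choice of weights, there is a lossless compression with at most $\lceil250B/\theta^2\rceil$ scores.*

The matrix is Gaussian with rescaled columns, and the loss is

$$L(u,Y)=\min\{\ell(a,Y):a\in\mathbb R^S,\ Aa=u\}. \tag{6}$$

This is a convex quadratic program, and the first inequality in (4) is immediate. The difficulty is that each $Y$ may choose its own preimage $a$ in (6), so $u$ could look good for many incompatible outputs at once. Appendix A constructs one vector that does at least as well as every preimage, for every output. It is obtained by $\ell_1$ minimization followed by shrinkage, and the penalty saved pays for the whole reconstruction error.

Table 1 lists some consequences. For chunking, take $w_s=\ln T+\operatorname{length}(s)$. The two terms of (5) are then at most $m$ and $m(1+\ln T)$. For the other rows, take $w_s=\ln(eN/k)$, where $k$ is the size of the largest output.

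| task | candidates | scores, for fixed $\theta$ |
|---|---|---|
| chunking | $Tm(m+1)/2$ | $O(m\log 2T)$ |
| labeled brackets or dependency arcs | $\Theta(Tm^2)$ | $O(m\log 2mT)$ |
| at most $k$ labels | $N$ | $O(k\log(eN/k))$ |

Table 1: The size of a lossless compression

Evaluating (6) still involves all $N$ parts. Our second construction avoids this. Arrange the scores in a table $u(i,j)$ with $R$ rows and $C$ columns, and let $H_i:S\to\{1,\dots,C\}$ be hash functions. Define

$$L(u,Y)=\theta\max_i\sum_j|u(i,j)|+\sum_{s\in Y}f\Big(\min_i u(i,H_i(s))\Big). \tag{7}$$

The inner minimum is the estimate used in the count-min sketch (Cormode and Muthukrishnan, 2005). Medini et al. (2019) use such a sketch to combine separately trained classifiers. In (7) the minimum is part of the training loss, which is what makes exactness possible.

**Theorem 2** *Suppose that $|Y|\le k$ for all $Y\in\mathcal Y$, and let $K=\lceil k/\theta\rceil$. There are hash functions with $R=O(K^4\log NK)$ and $C=O(K^2)$ for which (7) gives a lossless compression. The vector $\psi(u)$ has at most $K$ nonzero entries. The loss, a subgradient and $\psi(u)$ can be computed with $\operatorname{poly}(K,\log N)$ arithmetic operations.*

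Either construction yields a predictor. Given $u$, compute $\hat p$ from $a=\psi(u)$ by (3), and output

$$h_\tau(u)\in\arg\max_{Z\in\mathcal Y}\sum_{s\in Z}(\hat p_s-\tau). \tag{8}$$

For a fixed sentence, write $\Delta(u)=E\,L(u,Y)-\inf_{u'}E\,L(u',Y)$. For a scoring function $u(x)$, let $\bar\Delta$ be the mean of this excess over $x$.

**Theorem 3** *For every lossless compression and every distribution of $Y$,*

$$\sum_s\big(\hat p_s-\max(p_s,\theta)\big)^2\le 2\Delta(u)/\theta^2. \tag{9}$$

*The rule (8) is calibrated at every $\tau\in[2\theta,1)$. If $F^*\ge4\theta$, then for every scoring function and every such $\tau$,*

$$F^*-F(h_\tau)\le\frac{4}{\theta^{3/2}}\sqrt{\frac{\bar\Delta}{\mu}}+\frac{|\tau-F^*/2|}{\theta}. \tag{10}$$

The ratio $\bar\Delta/\mu$ is the excess loss per correct chunk, and neither $m$ nor $N$ appears. The threshold $\tau$ is not used in training, so it can be selected afterwards from a grid on held-out data. The condition on $F^*$ is mild. For example, $\theta=1/8$ covers every problem on which some predictor reaches an F-measure of 50%.

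## 5. System Description

We now combine these results into a chunker whose cost is linear in the sentence length.

### 5.1 Encoding of Chunks

The *level* of a position $i\in\{1,\dots,m\}$ is the largest $v$ such that $2^v$ divides $i$. Between two positions of equal level lies one of higher level. Each interval therefore has a unique position of highest level, which we call its *anchor*. This is the assignment used in interval trees.

Group the candidate chunks into cells according to their anchors. All chunks in a cell share a word, so a chunking contains at most one of them. If $i$ has level $v$, its chunks lie strictly between $i-2^v$ and $i+2^v$. The cell thus has at most $T4^v$ members.

The loss (2) is a sum over cells, and the inequalities (4) are preserved under summation. We may therefore apply Theorem 2 to each cell with $k=1$. There are at most $m2^{-v}$ positions of level $v$, and for every fixed $c$,

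$$\sum_{v\ge0}m2^{-v}(\log_2 2T+2v)^c=O\big(m(\log 2T)^c\big). \tag{11}$$

With $c=1$ this bounds the number of scores. With a larger $c$ it bounds the running time.

A similar encoding handles parse trees. For each length $n$, divide the starting positions into blocks of size $n$, and form a cell from the brackets of length $n$ that start in one block. Two different intervals in a cell cross, so again $k=1$. There are $O(m\log 2m)$ cells. The loss and the bracket probabilities can thus be computed in nearly linear time.

### 5.2 Training with Winnow

The loss (7) can be minimized by any subgradient method. Consider one cell, with features $x\in[-1,1]^d$ and scores that are linear in $x$. Let $V$ be any $N\times d$ weight matrix whose entries have total absolute value at most $\kappa$, and suppose that $Vx\ge0$ on the data.

The encoder of Appendix B has $R$ ones in each column, so the entries of $AV$ have total absolute value at most $R\kappa$. The subgradients of (7) have entries bounded by $k+1$. Apply the normalized, balanced multiplicative update of Kivinen and Warmuth (1997) to these subgradients. The standard regret bound for this update and (4) show that, on any $n$ examples, its scores $u^t$ satisfy

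$$\sum_{t=1}^n\ell(\psi(u^t),Y^t)\le\sum_{t=1}^n\ell(Vx^t,Y^t)+R\kappa(k+1)\sqrt{2n\ln(2RCd)}.$$

The learner thus competes with these uncompressed linear models while storing weights for only $RC$ scores. It keeps Winnow's logarithmic dependence on the number of features.

### 5.3 Dynamic Programming

The decoder returns at most $m\lceil1/\theta\rceil$ chunks. All other chunks have $\hat p_s=\theta<\tau$ and can be ignored. Let $M(j)$ be the best value of (8) on the first $j$ words. Then $M(0)=0$ and

$$M(j)=\max\Big\{M(j-1),\ \max_s\big[M(\operatorname{start}(s)-1)+\hat p_s-\tau\big]\Big\},$$

where $s$ ranges over the returned chunks that end at $j$. This solves (8) exactly in $O(m/\theta)$ operations. Together with (11) and Theorems 2 and 3, it proves our main result on chunking.

**Theorem 4** *Fix $\theta\le1/4$. There is a convex loss for chunking with $O(m\log 2T)$ scores that has all the properties in Theorem 3. Given the scores, one can compute the loss, a subgradient and the output chunking with $m\operatorname{poly}(\log 2T)$ operations.*

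## 6. Lower Bounds and Comparison with Other Methods

### 6.1 Losses Based on Fixed Statistics

Most losses in use depend linearly on some fixed statistics of the output. Such losses cannot be compressed at all.

**Theorem 5** *Suppose that $L(u,Y)=\alpha(u)+\beta(u)^T\phi(Y)+\gamma(Y)$, where $\phi(Y)\in\mathbb R^D$ and the functions are otherwise arbitrary. If some decoding rule makes $L$ calibrated at some $\tau\in(0,1)$, then $D\ge N$.*

This covers least squares on any code for the output. It also covers conditional random fields of order $c$, and taggers trained with the previous $c$ tags as features. For both of these, $\phi$ lists the tag $(c+1)$-grams at each position. On long sentences, no choice of word features or decoding rule makes them calibrated. Table 2 summarizes the comparison.

| method | number of scores | calibrated for all lengths |
|---|---|---|
| B-I-O tags of fixed order $c$ | $m(2T+1)^{c+1}$ | no |
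| least squares on a projection | fewer than $N$ | no |
| one probability per candidate | $Tm(m+1)/2$ | yes |
| Theorem 4 | $O(m\log 2T)$ | yes, for $\tau\ge2\theta$ |

Table 2: Convex methods for the chunk-level objective

### 6.2 Arbitrary Convex Losses

The next bound adapts the feasible subspace argument of Ramaswamy and Agarwal (2016).

**Theorem 6** *Let $U$ be a union of $J$ members of $\mathcal Y$, where $J\tau<1$. Every finite convex loss on $\mathbb R^D$ that is calibrated at $\tau$ has $D\ge|U|$.*

For chunking, single-word chunks give $D\ge m\min(T,\lceil1/\tau\rceil-1)$. Hence, for fixed $T$ and $\tau$, the least dimension of a calibrated convex loss is $\Theta(m)$. Taking $U=S$ shows that $D\ge N$ when $\tau<1/N$. Some dependence on the threshold is therefore unavoidable.

### 6.3 The Logarithmic Factor

The remaining logarithm is needed whenever a fixed relative accuracy in the loss gives a fixed relative accuracy in the output. The proof uses the volume argument of Danzer and Grünbaum (1962).

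**Theorem 7** *Let the members of $\mathcal C\subseteq\mathcal Y$ differ pairwise in more than $2\rho$ parts. Let $L\ge0$ be convex on $\mathbb R^D$ with decoding rule $h$, and let $0<\delta<2M$. Suppose that for each $Y\in\mathcal C$:*

1. *$L(u,Y)\le\inf L(\cdot,Y)+\delta$ implies $|h(u)\triangle Y|\le\rho$.*
2. *Some $u_Y$ satisfies $L(u_Y,Y)\le\inf L(\cdot,Y)+\delta/2$, and $L(u_Y,Y')\le M$ for all $Y'\in\mathcal C$.*

*Then $D\ge\ln|\mathcal C|/\ln(2M/\delta)$.*

For $T\ge2$, consider chunkings into single words. The Gilbert–Varshamov bound gives $e^{\Omega(m\log T)}$ of them that differ pairwise in more than $m/4$ types. With $\rho=m/4$, every loss with bounded $M/\delta$ therefore needs $\Omega(m\log T)$ scores.

Our losses belong to this class. Take $\tau=1/2$ and $u_Y=(1-\theta)A\mathbf 1_Y$. Condition 2 holds with $M=m$ by (4). Condition 1 holds with $\delta=\theta^2m/128$, by (9) and (14) below. In the same way, splitting $N\ge2k$ labels into $k$ groups shows that the last row of Table 1 is optimal in this class.

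## 7. Conclusion

We have shown that the chunk-level F-measure can be optimized through one convex loss with a linear number of scores and exact linear-time decoding. No Markov assumption and no limit on chunk length is needed. The underlying compression applies to any set-valued output, and its size is governed by the cost of describing one output.

Our guarantees are in terms of excess loss. They do not say that a particular feature set can represent the optimal scores. The constants are large, and we have not evaluated the method experimentally. Two gaps also remain in the theory. The optimal dependence on the threshold lies between $1/\theta$ and $1/\theta^2$, and for labeled brackets the upper and lower bounds differ by a factor of up to $\log m$.

## Appendix A. Compression by a Random Matrix

Put $W=4B/\theta^2$ and $\|z\|=(\sum_s z_s^2/w_s)^{1/2}$. For $Z\subseteq S$, let $w(Z)=\sum_{s\in Z}w_s$, and let $z_Z$ be the restriction of $z$ to $Z$. The Cauchy–Schwarz inequality gives

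$$\|z_Z\|_1\le\sqrt{w(Z)}\,\|z\|. \tag{12}$$

Let $D=\lceil250B/\theta^2\rceil$. If $D\ge N$, Theorem 1 holds with the identity matrix, $L=\ell$ and $\psi(u)=u_+$. We therefore assume $D<N$.

We use the following theorem of Gordon (1988); see Foucart and Rauhut (2013, Theorem 9.21). Let $\Gamma$ be a subset of the Euclidean unit sphere of $\mathbb R^N$, and let $\omega=E\sup_{y\in\Gamma}g^Ty$ for a standard Gaussian vector $g$. Then a $D\times N$ standard Gaussian matrix $G$ satisfies $\inf_{y\in\Gamma}\|Gy\|_2>\sqrt{D-1}-\omega-t$ with probability at least $1-e^{-t^2/2}$.

**Lemma 1** *There is a $D\times N$ matrix $A$ of rank $D$ such that $Az=0$ implies $\|z\|_1\ge4\sqrt W\|z\|$.*

**Proof** Let $\Gamma$ consist of the unit vectors $y$ with $\sum_s\sqrt{w_s}|y_s|\le4\sqrt W$. For $y\in\Gamma$,

$$g^Ty\le4\sqrt{2W}+\Big(\sum_s\big(|g_s|-\sqrt{2w_s}\big)_+^2\Big)^{1/2}.$$

For $r,t\ge0$, the normal density at $r+t$ is at most $e^{-t^2/2}$ times its value at $r$. Hence $E(|g_s|-t)_+^2\le e^{-t^2/2}$. By (5),

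$$\omega\le4\sqrt{2W}+\sqrt B\le12.4\sqrt B/\theta .$$

Since $B/\theta^2\ge1$, we also have $\sqrt{D-1}\ge15.7\sqrt B/\theta$. Taking $t=3$, the kernel of $G$ misses $\Gamma$ with probability at least 0.98, and $G$ has rank $D$ almost surely.

Let $A=G\operatorname{diag}(w_s^{-1/2})$. If $Az=0$ and $z\ne0$, then $y_s=z_s/(\sqrt{w_s}\|z\|)$ defines a unit vector in the kernel of $G$. It lies outside $\Gamma$, which is the claim. ■

The next lemma is a variant of the null space argument of compressed sensing (Cohen et al., 2009). Its particular feature is that the error is bounded by the $\ell_1$ norm that the decoder saves.

**Lemma 2** *For every $u\in\mathbb R^D$ there is a vector $\tilde a$ such that all $a$ with $Aa=u$ satisfy*

$$\sqrt B\,\|a-\tilde a\|\le\theta\big(\|a\|_1-\|\tilde a\|_1\big).$$

**Proof** Let $b$ minimize $\|b\|_1$ subject to $Ab=u$. Let $\lambda\ge0$ be the smallest number for which $Z=\{s:|b_s|>\lambda w_s\}$ satisfies $w(Z)\le W$. Define

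$$\tilde a_s=\operatorname{sign}(b_s)\,(|b_s|-\lambda w_s)_+,\qquad r=b-\tilde a.$$

Fix $a$ with $Aa=u$, and put $\sigma=\|a\|_1-\|\tilde a\|_1$. By the choice of $b$, we have $\|r\|_1=\|b\|_1-\|\tilde a\|_1\le\sigma$.

We first bound $\|r\|$. If $\lambda=0$, then $r=0$. Otherwise, minimality of $\lambda$ implies that the parts with $|b_s|\ge\lambda w_s$ have total weight greater than $W$. Since $|r_s|=\min(|b_s|,\lambda w_s)$, it follows that $\|r\|_1\ge\lambda W$ and

$$\|r\|^2\le\lambda\|r\|_1\le\|r\|_1^2/W\le\sigma^2/W.$$

Next let $z=a-b$, so that $Az=0$. Outside $Z$ we have $b=r$, and therefore $\|b_{Z^c}\|_1\le\sigma$. Since $\|b_Z\|_1\ge\|\tilde a\|_1$,

$$\|a_{Z^c}\|_1\le\|a\|_1-\|b_Z\|_1+\|z_Z\|_1\le\sigma+\|z_Z\|_1.$$

Lemma 1 and (12) now give

$$4\sqrt W\|z\|\le\|z\|_1\le2\sigma+2\|z_Z\|_1\le2\sigma+2\sqrt W\|z\|.$$

Thus $\|z\|\le\sigma/\sqrt W$, and $\|a-\tilde a\|\le\|z\|+\|r\|\le2\sigma/\sqrt W=\theta\sigma/\sqrt B$. ■

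**Proof of Theorem 1** The minimum in (6) is attained, because $A$ is onto and $\ell\ge\theta\|a\|_1$. It is convex in $u$, since a convex combination of preimages is a preimage of the corresponding convex combination. The first inequality in (4) holds by definition.

Let $\psi(u)=\tilde a_+$. Taking the positive part does not increase $\ell$, because $f$ is nonincreasing. For any $a$ with $Aa=u$ and any $Y\in\mathcal Y$, the Lipschitz property of $f$, (12) and Lemma 2 give

$$\sum_{s\in Y}\big(f(\tilde a_s)-f(a_s)\big)\le\sqrt B\,\|a-\tilde a\|\le\theta\|a\|_1-\theta\|\tilde a\|_1.$$

Hence $\ell(\psi(u),Y)\le\ell(a,Y)$. Minimizing over $a$ proves the second inequality in (4). ■

## Appendix B. Compression by Hashing

We say that row $i$ *separates* a set of parts if $H_i$ is injective on it. The hash functions come from a standard concatenated code. We use the following result of Guruswami and Sudan (1999). Given $n$ points of $\mathbb F_q^2$, all polynomials of degree less than $r$ that pass through more than $\sqrt{rn}$ of them can be listed in time polynomial in $n$ and $q$.

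**Lemma 3** *There are hash functions with $R=O(K^4\log NK)$ and $C=O(K^2)$, computable in time $\operatorname{poly}(K,\log N)$, with two properties.*

1. *Every set of at most $K+1$ parts is separated by at least $3/4$ of the rows.*
2. *Given sets of columns $I_1,\dots,I_R$, at least half of which have size at most $K$, the parts $s$ with $H_i(s)\in I_i$ for all $i$ can be listed in time $\operatorname{poly}(K,\log N)$.*

**Proof** Let $\epsilon=1/(4K(K+1))$ and $b=\lceil\log_2 2N\rceil$. Let $q$ be the power of two with $b/\epsilon\le q<2b/\epsilon$, and put $r=\lceil b/\log_2q\rceil$. Identify the parts with distinct polynomials of degree less than $r$ over $\mathbb F_q$. Evaluate them at $r/\epsilon\le q$ fixed field elements, which we call sites. Two parts agree at less than an $\epsilon$ fraction of the sites.

Next assign to each field element a word of length $n'=3\epsilon^{-1}\log_2q$ over $C=6/\epsilon$ letters. Two random words agree in at least $\epsilon n'$ places with probability at most $(e/(\epsilon C))^{\epsilon n'}\le q^{-3}$. With probability at least $1-1/q$, all pairs therefore agree in less than an $\epsilon$ fraction of the places. We draw and check such a table once.

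A row is a pair consisting of a site and a place. Its hash value is the letter in that place of the word assigned to the polynomial's value at that site. Two parts collide in at most a $2\epsilon$ fraction of the rows. Property 1 follows from $2\epsilon\binom{K+1}{2}=1/4$. The number of rows is $3\epsilon^{-2}r\log_2q=O(K^4\log NK)$.

For property 2, call a site good if at least a quarter of its rows have $|I_i|\le K$. At least a third of the sites are good, so their number $n_0$ exceeds $Kr$. At each good site, list the field elements whose words are compatible with all the sets $I_i$ of that site. There are at most $K$ of them, since any $K+1$ words have distinct letters in at least $7/8$ of the places.

This gives at most $Kn_0$ points of $\mathbb F_q^2$. Each desired polynomial passes through $n_0>\sqrt{rKn_0}$ of them. We list these polynomials by the quoted algorithm and check each one. ■

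**Proof of Theorem 2** Write $c_s=\min_iu(i,H_i(s))$. This is concave in $u$, and $f$ is convex and nonincreasing, so (7) is convex. Define

$$(Aa)(i,j)=\sum_{s:H_i(s)=j}a_s.$$

If $u=Aa$ with $a\ge0$, then every row sums to $\|a\|_1$ and $c_s\ge a_s$. This proves the first inequality in (4).

Now let $u$ be arbitrary. Let $\lambda_i$ be the positive part of the $(K+1)$-th largest entry of row $i$, and let $\lambda$ be a median of the $\lambda_i$. Define

$$\psi(u)_s=(c_s-\lambda)_+,\qquad Z=\{s:c_s>\lambda\}.$$

At least half of the rows have $\lambda_i\le\lambda$, and each of these has at most $K$ entries greater than $\lambda$. If $Z$ had $K+1$ members, one of these rows would separate them, which is impossible. Thus $|Z|\le K$. Property 2, with $I_i=\{j:u(i,j)>\lambda\}$, finds $Z$ efficiently.

At least half of the rows have $\lambda_i\ge\lambda$, so one such row $i$ separates $Z$. In that row,

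$$\sum_j|u(i,j)|\ge\sum_j(u(i,j)-\lambda)_++\sum_j\min\big(u(i,j)_+,\lambda\big)\ge\|\psi(u)\|_1+K\lambda. \tag{13}$$

Also $f(\psi(u)_s)\le f(c_s-\lambda)\le f(c_s)+\lambda$ for every $s$. Combining this with (13), we obtain

$$\ell(\psi(u),Y)\le L(u,Y)-\theta K\lambda+k\lambda\le L(u,Y).$$

Finally, the value and a subgradient of (7) are found by locating one maximizing row and, for each $s\in Y$, one minimizing row. ■

## Appendix C. The Compressed Loss as a Conditional Probability Estimator

**Lemma 4** *Let $p\in[0,1]$ and $r(a)=\theta a+pf(a)$ for $a\ge0$. With $\hat p$ defined by (3),*

$$r(a)-\min r\ge\tfrac12\theta^2\big(\hat p-\max(p,\theta)\big)^2.$$

**Proof** The convex function $r$ is minimized at $a^*=1-\theta/\max(p,\theta)\le1-\theta$. Replacing $a$ by $\min(a,1-\theta)$ does not increase $r$ or change $\hat p$. We may therefore assume $a=1-\theta/\hat p$. There are two cases.

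- If $p\ge\theta$, the excess equals $\frac p2(a-a^*)^2=\theta^2(\hat p-p)^2/(2p\hat p^2)$.
- If $p<\theta$, the excess equals $(\theta-p)a+\frac p2a^2\ge\frac\theta2a^2$, and $a\ge\hat p-\theta\ge0$.

The claim follows in both cases. ■

**Proof of Theorem 3** By (4), the expectations of $L$ and $\ell$ have the same minimum. The excess of $\ell$ at $\psi(u)$ is therefore at most $\Delta(u)$. Summing Lemma 4 over the parts proves (9).

Let $\tau\ge2\theta$, write $Z=h_\tau(u)$, and put $e_s=\hat p_s-\max(p_s,\theta)$. Since $\mathcal Y$ is closed under subsets, $\hat p_s\ge\tau$ on $Z$. For the same reason, $g_\tau$ has a maximizer $Z_\tau$ on which $p_s>\tau$. The optimality of $Z$ in (8) gives

$$g_\tau(Z_\tau)-g_\tau(Z)\le\sum_{s\in Z_\tau\setminus Z}(p_s-\hat p_s)+\sum_{s\in Z\setminus Z_\tau}(\hat p_s-p_s).$$

A term with $p_s\ge\theta$ is at most $|e_s|$. Any other term has $s\in Z$, and is at most $\hat p_s\le2(\hat p_s-\theta)=2e_s$. Hence

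$$g_\tau(Z_\tau)-g_\tau(Z)\le2\sqrt{|Z\triangle Z_\tau|}\;\|e\|_2. \tag{14}$$

Since $\mathcal Y$ is finite, (9) and (14) imply calibration.

We now average over sentences. Put $\tau^*=F^*/2$ and $n(h)=E|h(x)|+\mu$. The definition of $F$ gives

$$F^*-F(h)=\frac{2}{n(h)}\big(\tau^*\mu-E\,g_{\tau^*}(h(x))\big). \tag{15}$$

Since $n(h)\le2\mu/F(h)$, the bracket tends to zero along any sequence of predictors with $F(h)\to F^*$. It is never negative, so $E\,g_{\tau^*}(Z_{\tau^*})=\tau^*\mu$. In particular, $Z_{\tau^*}$ attains $F^*$.

Let $n=n(h_\tau)$. For every $t\ge2\theta$ we have $E|Z_t|\le\mu/t$, and so $E|Z|+E|Z_t|\le n/(2\theta)$. By (9), (14) and the Cauchy–Schwarz inequality,

$$E\big[g_\tau(Z_\tau)-g_\tau(Z)\big]\le2\theta^{-3/2}\sqrt{n\bar\Delta}.$$

Every output $Z'$ satisfies $g_{\tau^*}(Z')=g_\tau(Z')+(\tau-\tau^*)|Z'|$. Since $g_\tau(Z_{\tau^*})\le g_\tau(Z_\tau)$, it follows that

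$$\tau^*\mu-E\,g_{\tau^*}(Z)\le2\theta^{-3/2}\sqrt{n\bar\Delta}+|\tau-\tau^*|\,\frac{n}{2\theta}.$$

Substituting this in (15) and using $n\ge\mu$ proves (10). ■

## Appendix D. Proofs of the Lower Bounds

Write $\chi_s(Y)$ for the indicator of $s\in Y$.

**Proof of Theorem 5** The constant function and the $N$ functions $\chi_s$ are linearly independent on $\mathcal Y$. If $D<N$, some $\chi_s$ is therefore not an affine function of $\phi$. Choose a signed measure $\nu$ on $\mathcal Y$ that annihilates the constants and $\phi$, and has $\nu(\chi_s)>0$.

Let $P$ be a distribution of full support with $p_s=\tau$ and all other marginals below $\tau$. One is obtained by mixing the point masses at $\{s\}$ and $\emptyset$ with a little of the uniform distribution. For small $\epsilon>0$, the distributions $P+\epsilon\nu$ and $P-\epsilon\nu$ have the unique optimal outputs $\{s\}$ and $\emptyset$. Their expected losses differ by a constant, so they have the same minimizing sequences. This contradicts calibration. ■

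**Proof of Theorem 6** We may take the $J$ sets to be disjoint. Define $P$ by choosing one of them uniformly and keeping each of its parts independently with probability $J\tau$. Then $p_s=\tau$ on $U$ and $p_s=0$ elsewhere. The covariance matrix $\Sigma$ of $(\chi_s)_{s\in U}$ is nonsingular, because $\emptyset$ and all singletons of $U$ have positive probability. For $c\in\mathbb R^U$ with $\|c\|_1=1$, the formula

$$P_c(Y)=P(Y)\Big(1+\sum_{s\in U}c_s(\chi_s(Y)-\tau)\Big)$$

defines a distribution whose marginals on $U$ are $\tau+(\Sigma c)_s$.

Let $u_n$ minimize $E_PL(u,Y)+\|u\|_2^2/n$. There are subgradients $\xi_n(Y)$ of $L(\cdot,Y)$ at $u_n$ with $E_P\xi_n=-2u_n/n$. Suppose that $D<|U|$. The condition $E_{P_c}\xi_n=E_P\xi_n$ consists of $D$ homogeneous linear equations in $c$, so it has a solution $c_n$ with $\|c_n\|_1=1$. Then $u_n$ also minimizes the regularized loss under $P_{c_n}$ and under $P_{-c_n}$.

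Pass to a subsequence along which $c_n\to c$. The values $L(u_n,Y)$ are bounded on the support of $P$, since $L\ge0$ and $E_PL(u_n,Y)\le E_PL(0,Y)$. For every $u$ and either sign, we obtain

$$\limsup_nE_{P_{\pm c}}L(u_n,Y)\le E_{P_{\pm c}}L(u,Y).$$

Thus $(u_n)$ is a minimizing sequence for both $P_c$ and $P_{-c}$. After changing the sign of $c$ if necessary, $\Sigma c$ has a positive entry. Every optimal output for $P_c$ then contains a part with $(\Sigma c)_s>0$, and no optimal output for $P_{-c}$ contains such a part. This contradicts calibration. ■

**Proof of Theorem 7** Let $Q$ be the convex hull of the points $u_Y$, and put $\alpha=\delta/(2M)$. The set $Q_Y=(1-\alpha)u_Y+\alpha Q$ lies in $Q$. By convexity and condition 2, every $u\in Q_Y$ satisfies

$$L(u,Y)\le L(u_Y,Y)+\alpha M\le\inf L(\cdot,Y)+\delta.$$

By condition 1 and the separation of $\mathcal C$, the sets $Q_Y$ are disjoint. Comparing volumes in the affine hull of $Q$ gives $|\mathcal C|\,\alpha^{\dim Q}\le1$. Since $\dim Q\le D$, the claim follows. ■
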